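# On exact Bayes factor rates for mixtures under non-local priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local priors should speed up the rejection of mixtures with too many components. The parsimony theorem of Fúquene, Steel and Rossell gives a rate for posterior quantiles of the non-local penalty, but the Bayes factor depends on its posterior mean. We determine the rate of the Bayes factor itself. With $m$ redundant components, Dirichlet$(q)$ weights and an exponential moment (eMOM) penalty, $n^{mq/2}$ times the Bayes factor has an explicit limit law. This holds for every $q$ and does not need strong identifiability. For moment (MOM) penalties and strongly identifiable kernels we give the exact rate, which stops improving when $q$ is large. For Normal mixtures with unknown covariances, in any dimension, we find the exact rate at which the MOM-inverse Wishart posterior concentrates on the true model. Finally, we obtain the exact quasi-exponential rates produced by penalizing small weights exponentially.

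## 1. Introduction

Let $\mathbf y=(y_1,\dots,y_n)$ be independent observations in $\mathbb R^p$. The model $\mathcal M_k$ states that their density, with respect to a fixed measure, is

$$f_\vartheta=\sum_{j=1}^k\eta_jf_{\theta_j},\qquad \vartheta=(\theta_1,\dots,\theta_k,\eta)\in\Theta_k,\tag{1.1}$$

where $\theta_j\in\Theta\subset\mathbb R^D$ and $\eta$ lies in the simplex. The data come from a mixture $f_*$ of $k^*$ components, with positive weights $\eta_i^*$ and distinct parameters $\theta_i^*$ interior to $\Theta$. Write $m=k-k^*$. We study the Bayes factor $B_{k,k^*}=p(\mathbf y\mid\mathcal M_k)/p(\mathbf y\mid\mathcal M_{k^*})$ for fixed $m\ge1$ as $n\to\infty$.

For regular models, Johnson and Rossell (2010) showed that Bayes factors for overfitted models decay faster under non-local priors (NLPs), which vanish on the smaller model. Fúquene, Steel and Rossell (2019), henceforth FSR, brought this idea to mixtures. They multiply a local prior $p^L$ by a penalty $d_\vartheta$ that vanishes when a weight is zero or two components coincide. Their Theorem 1 shows that

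$$p(\mathbf y\mid\mathcal M_k)=p^L(\mathbf y\mid\mathcal M_k)\,E^L(d_\vartheta\mid\mathbf y)\tag{1.2}$$

and that the last factor tends to zero. Suppose that the weights are $\mathrm{Dir}(q)$ under the NLP and $\mathrm{Dir}(q_0)$ under $p^L$, with $q_0<D/2$. Under the conditions of Rousseau and Mengersen (2011), the theorem also gives

$$P^L\big(d_\vartheta>c\,n^{-m(q-q_0)/2+\epsilon}\mid\mathbf y\big)\to0\quad\text{for every }\epsilon>0.\tag{1.3}$$

Two questions remain. First, (1.3) is one-sided and gives no rate for the expectation in (1.2). We show that this expectation can exceed the rate in (1.3) by a power of $n$. Second, the conditions include strong identifiability, which fails for Normal kernels with unknown covariance.

Several other results are close to ours. For analytic models and priors on compact sets, Watanabe (2009) proved that integrated likelihood ratios have order $n^{-\lambda}(\log n)^\tau$, with exponents that must be computed for each model. Sato and Watanabe (2019) computed $\lambda$ for Poisson mixtures under positive priors. Rousseau and Mengersen (2011) found the threshold $q=D/2$ between emptying and merging under local priors. Kariya and Watanabe (2018) derived limit laws for Bayes factors in tests of homogeneity against two Normal components.

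Among results for repulsive priors, Petralia et al. (2012) bounded the redundant weights when $q<D/2$. Song et al. (2025) proved consistency for $k^*$ in Normal mixtures under determinantal priors and quantified the suppression of redundant means. Hayashida and Sugasawa (2026) proved exponential rejection of underfitted models. To our knowledge, the exact rates and the limit law below are new.

Section 2 states the results and their consequences for prior elicitation, and Section 3 concludes. The proofs are in the Supplementary material.

## 2. Prior formulation and exact parsimony rates

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ may change between lines and never depend on $n$ or $\vartheta$. We write $X_n\asymp_Pa_n$ if both $X_n/a_n$ and $a_n/X_n$ are bounded in probability under $f_*$.

Fix disjoint closed balls $U_i$ in the interior of $\Theta$, centred at the $\theta_i^*$ and with a common small radius $\epsilon_0\le1/2$. Put

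$$U=\bigcup_iU_i,\qquad s(\theta)=1\wedge\min_i|\theta-\theta_i^*|,\qquad \mathrm{sep}(\boldsymbol\theta)=1\wedge\min_{i<j}|\theta_i-\theta_j|.$$

Call $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ *anchored* if $\theta_i\in U_i$ for all $i\le k^*$. An *envelope* is an integrable function $b\ge0$ on $\Theta$ that is bounded on $U$.

Our first class of priors is that of FSR:

$$p(\vartheta\mid\mathcal M_k)=\pi_k(\boldsymbol\theta)\,\mathrm{Dir}(\eta;q).\tag{2.1}$$

Here $\pi_k$ is a continuous symmetric density and $\pi_{k^*}(\boldsymbol\theta^*)>0$. An NLP needs $q>1$, but we allow every $q>0$.

**Definition 1.** The density $\pi_k$ has *order* $\beta\ge0$ if, for some envelope $b$ and all anchored $\boldsymbol\theta$,

$$\pi_k(\boldsymbol\theta)\le\prod_{i<j}(1\wedge|\theta_i-\theta_j|)^\beta\prod_{j>k^*}b(\theta_j),$$

and $\pi_k(\boldsymbol\theta)\gtrsim\prod_{i<j}|\theta_i-\theta_j|^\beta$ for anchored $\boldsymbol\theta\in U^k$.

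It is *flat* if $\pi_k(\boldsymbol\theta^*,\zeta)>0$ for almost every $\zeta\in U^m$, and for every $\beta$ there is an envelope $b$ such that $\pi_k(\boldsymbol\theta)\le\mathrm{sep}(\boldsymbol\theta)^\beta\prod_{j>k^*}b(\theta_j)$ for all anchored $\boldsymbol\theta$.

For example, independent components with a continuous positive density and all moments finite give order 0. Multiplying by the MOM penalty $\prod_{i<j}|\theta_i-\theta_j|^2$ gives order 2. Multiplying instead by the eMOM penalty $\prod_{i<j}\exp(-g/|\theta_i-\theta_j|^2)$ gives a flat density.

Our second class also penalizes the weights exponentially. For $a,g,\alpha,\gamma>0$, let

$$p(\vartheta\mid\mathcal M_k)\propto e^{-H(\vartheta)}\pi_k^L(\boldsymbol\theta)\,\mathrm{Dir}(\eta;q),\qquad H=a\sum_j\eta_j^{-\alpha}+g\sum_{i<j}|\theta_i-\theta_j|^{-\gamma},\tag{2.2}$$

where $\pi_k^L$ is a continuous positive density.

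### 2.1 Parsimony enforcement

Let $P_\theta$ and $P_*$ be the laws with densities $f_\theta$ and $f_*$, and let $\Theta_0=\{\theta:\int f_\theta^2/f_*<\infty\}$.

**Conditions**

**B1** *Regularity.* We have $f_*>0$, and $\theta\mapsto f_\theta(y)$ is twice continuously differentiable on $U$. The functions $f_{\theta_i^*}$ and their first partial derivatives in $\theta$, for $i\le k^*$, are linearly independent. Also $\int F^2/\underline f<\infty$, where

$$F=\sup_{\theta\in U}\big(f_\theta+|\nabla f_\theta|+|\nabla^2f_\theta|\big),\qquad \underline f=\sum_i\inf_{\theta\in U_i}f_\theta .$$

**B2** *Identifiability of finite order.* For some $\kappa\ge2$ and some bounded function $\psi$ with finitely many coordinates,

$$\Delta(\vartheta):=\Big|\int\psi\,(f_\vartheta-f_*)\Big|\gtrsim\sum_j\eta_js(\theta_j)^\kappa\qquad\text{on }\Theta_k.$$

**B3** *Tails.* Almost every $\theta\notin\Theta_0$ has a neighbourhood $V$ such that $\sup_A\inf_{\theta'\in V}P_{\theta'}(A)^2/P_*(A)=\infty$, the supremum being over events with $P_*(A)>0$.

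Strong identifiability corresponds to $\kappa=2$. Condition B3 is void when $\Theta_0=\Theta$. We assume neither compactness nor a posterior contraction rate. Section 2.2 verifies the conditions for specific kernels.

Let $\dot\ell$ be the score of $\mathcal M_{k^*}$ at the truth and $\|\cdot\|$ the norm of $L^2(P_*)$. For $\theta\in\Theta_0$, let $S_\theta$ be the residual of $f_\theta/f_*-1$ after projection on the span of $\dot\ell$. Let $\mathbb G$ be the isonormal Gaussian process on $L^2(P_*)$. Writing $S=\sum_{j=1}^mu_jS_{\zeta_j}$, define

$$W=\binom km\frac{\Gamma(kq)}{\Gamma(k^*q)\Gamma(q)^m}\int_{\Theta_0^m}\frac{\pi_k(\boldsymbol\theta^*,\zeta)}{\pi_{k^*}(\boldsymbol\theta^*)}\int_{\mathbb R_+^m}e^{\mathbb G(S)-\|S\|^2/2}\prod_{j=1}^mu_j^{q-1}\,du\,d\zeta.\tag{2.3}$$

**Theorem 1.** *Let $k>k^*$ and assume B1 and B2.*

*(i) Suppose that B3 holds and that the prior is (2.1) with $\pi_k$ flat. Then $0<W<\infty$ almost surely, and*

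$$n^{mq/2}B_{k,k^*}\to W\quad\text{in distribution}.$$

*(ii) Suppose that $\kappa=2$ and that the prior is (2.1) with $\pi_k$ of order $\beta$. Put $q_l=(D+\beta\lceil l/k^*\rceil)/2$ for $1\le l\le m$. Then*

$$B_{k,k^*}\asymp_Pn^{-\lambda}(\log n)^\tau,\qquad\lambda=\frac12\sum_{l=1}^m\min(q,q_l),\qquad\tau=\#\{l:q_l=q\}.$$

*(iii) Suppose that the prior is (2.2), and put $\omega=1+2/\alpha+2\kappa/\gamma$. With probability tending to one, $\log B_{k,k^*}\le-cn^{1/\omega}$. If $\kappa=2$, then also $\log B_{k,k^*}\ge-Cn^{1/\omega}$ with probability tending to one.*

Part (ii) has a simple reading. A redundant component can be emptied, at a cost $n^{-q/2}$. It can also join $t$ fitted components within distance $n^{-1/4}$ of a true one, at a cost $n^{-(D+t\beta)/4}$. Repulsion makes crowding expensive, so the merging components spread evenly over the true ones. For $\beta=0$ and $q=1$ the exponent agrees with Sato and Watanabe (2019).

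To compare with (1.3), assume B1–B3 with $\kappa=2$, and take a local prior of order 0 with $q_0<D/2$. Theorem 1 and (1.2) give

$$E^L(d_\vartheta\mid\mathbf y)\asymp_P\begin{cases}n^{-m(q-q_0)/2}&\text{for the eMOM penalty},\\ n^{mq_0/2-\lambda}(\log n)^\tau&\text{for the MOM penalty }(\beta=2).\end{cases}$$

For the eMOM penalty, the rate in (1.3) therefore holds in mean, without the factor $n^\epsilon$, and is exact. For the MOM penalty it holds in mean if and only if $q<(D+2)/2$. For $q>(D+2)/2$ the mean is larger by a power of $n$.

### 2.2 Choice of kernel and penalty

**Proposition 1.**

*(a) B1–B3 hold with $\kappa=2$ for Normal kernels with known covariance, and for product Binomial kernels with at least $2k^*$ trials in each coordinate.*

*(b) Let $\Theta$ be compact, let $\theta\mapsto f_\theta$ be continuous in $L^1$, and assume B1. Suppose that the $f_{\theta_i^*}$, their distinct partial derivatives of orders one and two, and the kernels at any $k$ other distinct points are linearly independent. Then B2 holds with $\kappa=2$.*

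*(c) B1–B3 hold with $\kappa=2m+2$ for Normal kernels with $\theta=(\mu,\Sigma)$ ranging over all means and all positive definite matrices.*

Part (b) is the argument of Chen (1995). The exponent in (c) is also not new. It is the order of the polynomial system of Ho and Nguyen (2016), whose conjectured value was established by Zhang and Zhang (2026). We include a proof because we need a version with bounded test functions, no lower bound on the weights and no compactness.

For the kernels in (c), where $D=p+p(p+1)/2$, consider

$$\pi_k(\boldsymbol\theta)\propto\prod_{i<j}d\Big(\frac{(\mu_i-\mu_j)'A^{-1}(\mu_i-\mu_j)}g\Big)\prod_j\mathrm N(\mu_j;0,gA)\,\mathrm{IW}(\Sigma_j),\qquad A^{-1}=\frac1k\sum_j\Sigma_j^{-1},\tag{2.4}$$

with IW any proper inverse Wishart density. The choice $d(x)=x$ is the MOM-IW prior implemented by FSR. We call the choice $d(x)=e^{-1/x}$ the eMOM-IW prior.

**Theorem 2.** *Consider Normal mixtures with unrestricted component means and covariances. Assume that the true means are distinct.*

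*(i) Under (2.1) with the eMOM-IW prior, the conclusion of Theorem 1(i) holds for all $p$, $q$ and $k>k^*$.*

*(ii) Under (2.1) with the MOM-IW prior, put*

$$q_c=\begin{cases}3/2,&p=1,\\13/4,&p=2,\\(D+2)/2,&p\ge3,\end{cases}\qquad r_n=n^{-\min(q,q_c)/2}(\log n)^{\mathbf 1\{q=q_c\}}.$$

*Then $B_{k^*+1,k^*}\asymp_Pr_n$, and $B_{k,k^*}=O_P(r_n)$ for every $k>k^*$. If the models considered are $\mathcal M_1,\dots,\mathcal M_K$, with $k^*<K<\infty$ and positive prior probabilities, then*

$$1-P(\mathcal M_{k^*}\mid\mathbf y)\asymp_Pr_n.$$

*(iii) Under (2.2), for every $k>k^*$ and with probability tending to one,*

$$-\log B_{k,k^*}\asymp n^{1/\{1+2/\alpha+4(m+1)/\gamma\}}.$$

### 2.3 Prior elicitation

One default proposed by FSR is $q=D+1$, the number of parameters per component. It always exceeds $q_c$. With this default, Theorem 2 gives the following exact orders for $B_{k^*+1,k^*}$.

| $p$ | $q$ | MOM-IW | eMOM-IW |
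|---|---|---|---|
| 1 | 3 | $n^{-3/4}$ | $n^{-3/2}$ |
| 2 | 6 | $n^{-13/8}$ | $n^{-3}$ |
| 3 | 10 | $n^{-11/4}$ | $n^{-5}$ |

Under the MOM-IW prior, all values $q>q_c$ give the same rate for the posterior probability of the true model. FSR also recommend $q\in[2,4]$. For $p\ge3$ this range lies below $q_c$, so both penalties give $n^{-q/2}$.

The priors (2.2) are much faster. With $\alpha=\gamma=2$, the order of $-\log B_{k,k^*}$ is $n^{1/4}$ for strongly identifiable kernels and $n^{1/(2m+4)}$ for Normal kernels with unknown covariance. The latter decreases with $m$, so $B_{k+1,k}\to\infty$ in probability for every $k>k^*$. Under these priors the strongest competitor of the true Normal mixture is eventually the largest model considered.

## 3. Conclusions

Dirichlet weights impose a cost $n^{-q/2}$ on each redundant component only if merging is not cheaper. Flat penalties guarantee this under identifiability of any finite order. MOM penalties guarantee it only below a threshold on $q$.

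Our results concern correctly specified models with fixed $k$. They do not cover a shared unknown covariance. Under the MOM-IW prior with $k\ge k^*+2$ we give only an upper bound on $B_{k,k^*}$, which is enough to determine the rate for the posterior probability of the true model.

# Supplementary material

Let $p_*=k^*(D+1)-1$ and let $\Pi_k$ be the prior under $\mathcal M_k$. Put

$$L_n(\vartheta)=\prod_{i=1}^n\frac{f_\vartheta(y_i)}{f_*(y_i)},\qquad Z_k=\int L_n\,d\Pi_k,\qquad\chi(\vartheta)=\int\frac{(f_\vartheta-f_*)^2}{f_\vartheta}.$$

Thus $B_{k,k^*}=Z_k/Z_{k^*}$. Setting weights to zero shows that B2 passes to all smaller models.

## S1. Auxiliary lemmas for Theorem 1

Define

$$M_{0i}=\sum_{\theta_j\in U_i}\eta_j-\eta_i^*,\qquad M_{1i}=\sum_{\theta_j\in U_i}\eta_j(\theta_j-\theta_i^*),\qquad\rho=\sum_i(|M_{0i}|+|M_{1i}|)+\sum_j\eta_js(\theta_j)^2.$$

For anchored parameters put

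$$\rho_1=\sum_{i\le k^*}(|\eta_i-\eta_i^*|+|\theta_i-\theta_i^*|),\qquad s_0=\min_{j>k^*}s(\theta_j),$$

with $s_0=1$ if $k=k^*$.

**Lemma 1.** *Assume B1 and B2. After appending finitely many bounded coordinates to $\psi$, the following hold.*

*(a) If every $\theta_j\in U$ and $\rho$ is small, then $\chi\lesssim\rho^2$.*

*(b) $\rho\lesssim\Delta^{2/\kappa}$. In particular, $\Delta\ge c$ whenever some $U_i$ contains no component.*

*(c) $\Delta\gtrsim s_0^\kappa\rho_1$ for anchored parameters.*

**Proof.** Taylor's formula gives

$$\Big|f_\vartheta-f_*-\sum_i\big(M_{0i}f_{\theta_i^*}+M_{1i}'\nabla f_{\theta_i^*}\big)\Big|\lesssim F\sum_{\theta_j\in U}\eta_js(\theta_j)^2+\sum_{\theta_j\notin U}\eta_jf_{\theta_j}.$$

In case (a) we get $|f_\vartheta-f_*|\lesssim\rho F$. Also $f_\vartheta\gtrsim\underline f$, so (a) follows from B1.

By B1 and Cauchy–Schwarz, $F$ is integrable. The right side above therefore has integral $\lesssim\sum_j\eta_js(\theta_j)^2$. Append to $\psi$ bounded functions dual to the linearly independent family in B1. Then

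$$\rho\lesssim\Delta+\sum_j\eta_js(\theta_j)^2.\tag{S1}$$

Since $\Delta$ is bounded, Jensen's inequality and B2 give (b).

For (c), B2 gives $\sum_{j>k^*}\eta_j\lesssim\Delta s_0^{-\kappa}$. Also $\rho_1\lesssim\rho+\sum_{j>k^*}\eta_j$. In (S1), use $s^2\le\epsilon s+\epsilon^{2-\kappa}s^\kappa$ for the first $k^*$ components. This gives

$$\rho_1\lesssim\Delta s_0^{-\kappa}+\epsilon\rho_1+\epsilon^{2-\kappa}\Delta.$$

A small fixed $\epsilon$ proves (c). ∎

The next lemma follows the testing and prior mass method of Ghosal et al. (2000). Song et al. (2025) also use tests built from bounded functions to avoid compactness.

**Lemma 2.**

*(a) For each $\epsilon>0$ there are events $E_n$ of probability at least $1-\epsilon$ such that $E[\mathbf 1_{E_n}L_n(\vartheta)]\le C_\epsilon e^{-cn\Delta(\vartheta)^2}$ for all $\vartheta$.*

*(b) If $\chi\le\delta_n^2$ on a set $A_n$, then $\log Z_k\ge\log\Pi_k(A_n)-n\delta_n^2-O_P(\sqrt n\,\delta_n)$.*

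*(c) Let $v(\delta)=\delta^a\{\log(1/\delta)\}^\tau$ with $a>0$ and $\tau\ge0$. If $\Pi_k(\Delta\le\delta)\lesssim v(\delta)$ for small $\delta$, then $Z_k=O_P(v(n^{-1/2}))$. If also $\Pi_k(\chi\le C\delta^2)\gtrsim v(\delta)$, then $Z_k\asymp_Pv(n^{-1/2})$.*

**Proof.** (a) Let $E_n=\{|n^{-1}\sum_i\psi(y_i)-\int\psi f_*|\le M/\sqrt n\}$ with $M$ large. The expectation is the probability of $E_n$ under $f_\vartheta$. Hoeffding's inequality bounds it by $C\exp\{-c(\sqrt n\Delta-M)_+^2\}$.

(b) By Jensen's inequality,

$$\log Z_k\ge\log\Pi_k(A_n)+\sum_{i=1}^n\int\log\frac{f_\vartheta(y_i)}{f_*(y_i)}\,\Pi_k(d\vartheta\mid A_n).$$

The inequalities $\log x\ge1-1/x$ and $(\log x)^2\le(x-1)^2/x$ show that each summand has mean at least $-\delta_n^2$ and second moment at most $\delta_n^2$. Apply Chebyshev's inequality.

(c) We have

$$\int e^{-cn\Delta^2}d\Pi_k\le\sum_{l\ge0}e^{-cl^2}\,\Pi_k\{\Delta\le(l+1)n^{-1/2}\}\lesssim v(n^{-1/2}).$$

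The upper bound follows from (a) and Markov's inequality. The lower bound follows from (b). ∎

In particular, Lemmas 1(b) and 2(a) give $Z_k=O_P(e^{-cn})$ for $k<k^*$.

## S2. Proof of Theorem 1

### Part (i)

Put $\bar p=p_*+mq$. Fix $\beta>\kappa\bar p$ and a corresponding envelope $b$.

*Step 1: localization.* Parameters that leave some $U_i$ empty contribute $O_P(e^{-cn})$ to $Z_k$. Let $\Omega$ be the set of anchored parameters for which $\theta_i$ is the component nearest to $\theta_i^*$, for each $i\le k^*$. Up to null sets, the remaining parameters form $k!/m!$ disjoint relabelled copies of $\Omega$.

On $\Omega$ the triangle inequality gives $\mathrm{sep}\le2s_0$. Fix a small $\epsilon>0$. By Lemmas 1(c) and 2(a), the contribution of $\Omega\cap\{\rho_1>\epsilon\}$ is

$$O_P\Big(\sup_{s>0}s^\beta e^{-cns^{2\kappa}}\Big)=O_P(n^{-\beta/(2\kappa)})=o_P(n^{-\bar p/2}).$$

*Step 2: rescaling and tightness.* On $\Omega\cap\{\rho_1\le\epsilon\}$ use coordinates $\xi=(h,u,\zeta)\in\mathbb R^{p_*}\times\mathbb R_+^m\times\Theta^m$. Here $u_j=\sqrt n\,\eta_{k^*+j}$ and $\zeta_j=\theta_{k^*+j}$. The first $k^*$ components, with their weights renormalized, form $\vartheta^*+h/\sqrt n\in\Theta_{k^*}$. Thus

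$$f_\vartheta=\Big(1-\sum_j\frac{u_j}{\sqrt n}\Big)f_{\vartheta^*+h/\sqrt n}+\sum_j\frac{u_j}{\sqrt n}f_{\zeta_j}.$$

Write the prior restricted to this region as $n^{-\bar p/2}w_n(\xi)\,d\xi$. The renormalized weights are $\mathrm{Dir}(q)$ and independent of the last $m$ weights. Hence $w_n\lesssim s_0^\beta\prod_ju_j^{q-1}b(\zeta_j)$, and almost everywhere

$$w_n(\xi)\to w(\xi)=\frac{\Gamma(kq)}{\Gamma(k^*q)\Gamma(q)^m}\,\mathrm{Dir}(\eta^*;q)\,\pi_k(\boldsymbol\theta^*,\zeta)\prod_ju_j^{q-1}.$$

Moreover $\sqrt n\,\rho_1\asymp|h|+|u|$. Scaling $(h,u)$ by $s_0^\kappa$ gives

$$\int e^{-cs_0^{2\kappa}(|h|+|u|)^2}s_0^\beta\prod_ju_j^{q-1}b(\zeta_j)\,d\xi\lesssim\int s_0^{\beta-\kappa\bar p}\prod_jb(\zeta_j)\,d\zeta<\infty.$$

By Lemmas 1(c) and 2(a), the sequence $X_n=\int L_nw_n\,d\xi$ is tight. The same bound shows that its part over $|h|+|u|>T$ tends to zero in probability as $T\to\infty$, uniformly in $n$. Steps 3 and 4 concern the region $|h|+|u|\le T$, with $T$ fixed.

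*Step 3: components outside $\Theta_0$.* Let $V$ be as in B3 and consider the part of the integral with $\zeta_j\in V$. For an event $A$ put

$$a_A=\inf_{\theta\in V}\frac{P_\theta(A)}{\sqrt{P_*(A)}},\qquad Y_n=\sum_{i=1}^n\frac{\mathbf 1_A(y_i)-P_*(A)}{\sqrt{nP_*(A)}}.$$

Under the truth, $P(Y_n>M)\le M^{-2}$. Under the parameter with fixed coordinates $\xi$, the variance of $Y_n$ has a limit at most 1. Its mean has a limit at least $u_ja_A-C_T$, where $C_T$ does not depend on $A$ by Cauchy–Schwarz. Chebyshev's inequality gives

$$\limsup_nE\big[\mathbf 1\{Y_n\le M\}L_n(\xi)\big]\le1\wedge(u_ja_A-C_T-M)_+^{-2}.$$

Integrate against the bound on $w_n$. Let $a_A\to\infty$, using dominated convergence, and then let $M\to\infty$. This shows that the part with $\zeta_j\in V$ is $o_P(1)$.

Finitely many such sets $V$ cover $\Theta\setminus\Theta_0$ up to a set of arbitrarily small $b$-mass. That set has arbitrarily small expected contribution because $EL_n=1$. So the part with $\zeta\notin\Theta_0^m$ is $o_P(1)$.

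*Step 4: convergence.* Fix $\xi$ with $\zeta\in\Theta_0^m$. By B1 and dominated convergence,

$$\sqrt n\,(f_\vartheta/f_*-1)\to\ell_\xi:=h'\dot\ell+\sum_ju_j(f_{\zeta_j}/f_*-1)\quad\text{in }L^2(P_*).$$

This implies differentiability in quadratic mean. By van der Vaart (1998, Lemma 25.14),

$$\log L_n(\xi)=n^{-1/2}\sum_i\ell_\xi(y_i)-\|\ell_\xi\|^2/2+o_P(1).$$

The finite-dimensional laws of $L_n$ therefore converge to those of $L(\xi)=\exp\{\mathbb G(\ell_\xi)-\|\ell_\xi\|^2/2\}$, for which we take a jointly measurable version.

We pass to integrals as in Cremers and Kadelka (1986). The measure $w\,d\xi$ is finite on the present region, and $E\int L_n|w_n-w|\to0$. For fixed $M$, Fubini's theorem and bounded convergence show that all moments of the bounded variable $\int(L_n\wedge M)w$ converge to those of $\int(L\wedge M)w$. Also

$$E\int(L_n-L_n\wedge M)\,w\to\int\{1-E(L\wedge M)\}\,w,$$

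and the right side tends to zero as $M\to\infty$, since $EL=1$. Hence $\int L_nw_n$ converges in law to $\int Lw$ on this region.

Letting $T\to\infty$ shows that $X_n$ converges in law to $X=\int_{\zeta\in\Theta_0^m}Lw\,d\xi$. Tightness gives $X<\infty$ almost surely. Since $U\subset\Theta_0$, flatness gives $X>0$.

*Step 5: the ratio.* Steps 1, 2 and 4 also apply to $\mathcal M_{k^*}$, where $s_0=1$ and neither flatness nor B3 is needed. They give

$$n^{p_*/2}Z_{k^*}\to k^*!\,\mathrm{Dir}(\eta^*;q)\,\pi_{k^*}(\boldsymbol\theta^*)\int e^{\mathbb G(h'\dot\ell)-\|h'\dot\ell\|^2/2}\,dh\in(0,\infty)\tag{S2}$$

in law. Using mixed moments in Step 4 makes this convergence joint with that of $X_n$.

Finally, $\ell_\xi=\{h+h_0(u,\zeta)\}'\dot\ell+S$ for some $h_0$, with $S$ orthogonal to $\dot\ell$. After translating $h$, the integral in (S2) factors out of $X$. The ratio of $(k!/m!)X$ to the limit in (S2) is then (2.3). ∎

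### Part (ii)

For integers $t\ge1$ and small $\delta$ put

$$I_t(\delta)=\int_0^1(1\wedge\delta r^{-2})^q\,r^{D-1+t\beta}\,dr\asymp\delta^{\min\{q,(D+t\beta)/2\}}\{\log(1/\delta)\}^{\mathbf 1\{2q=D+t\beta\}},$$

and let $v(\delta)=\delta^{p_*}\prod_{l=1}^mI_{\lceil l/k^*\rceil}(\delta)$. By Lemma 1(a,b), Lemma 2(c) and (S2), it suffices to prove

$$\Pi_k(\rho\le\delta)\lesssim v(\delta)\lesssim\Pi_k(\rho\le C\delta,\ \boldsymbol\theta\in U^k).$$

*Upper bound.* If $\rho\le\delta$, each $U_i$ contains a component of weight at least $\eta_i^*/(2k)$. Label it $i$. There are finitely many labellings, and finitely many ways to assign the other components to the balls or to $U^c$. Fix one of each.

For $j>k^*$ with $\theta_j\in U_i$, use the coordinate $v_j=\theta_j-\theta_i$. Since $\eta_i\ge c$,

$$\eta_j|v_j|^2\lesssim\eta_js(\theta_j)^2+\eta_is(\theta_i)^2\le\delta.$$

If $\theta_j\notin U$, then $\eta_j\lesssim\delta$.

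Fix the weights and coordinates of the last $m$ components. The bounds on the $M_{0i}$ confine each of the $k^*-1$ free weights to an interval of length $O(\delta)$. The bounds on the $M_{1i}$ then confine each $\theta_i$ to a ball of radius $O(\delta)$. This gives a factor $O(\delta^{p_*})$.

Each component outside $U$ contributes $O(\delta^q)$. If a ball contains $l$ redundant components, order them so that $|v_1|\le\dots\le|v_l|$. The repulsion within that ball is $\lesssim\prod_{t\le l}|v_t|^{t\beta}$. Integrating their weights and positions gives $O(\prod_{t\le l}I_t)$.

Now $I_1\ge I_2\ge\dots\ge I_m\gtrsim\delta^q$, and each index $t$ occurs at most $k^*$ times. Every assignment therefore contributes $O(v(\delta))$.

*Lower bound.* Assign the redundant components $l=1,\dots,m$ cyclically to the balls, so that component $l$ is the $\lceil l/k^*\rceil$-th in its ball. Restrict its displacement $v_l$ by

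$$|v_l|\le\epsilon_0/4,\qquad|v_l|\in\bigcup_{r\equiv l\ (\mathrm{mod}\ m)}[2^{-2r-1},2^{-2r}].$$

The lengths of two displacements then differ by a factor of at least 2. Hence $|v_l-v_{l'}|\ge|v_l|/2$, and $\pi_k\gtrsim\prod_l|v_l|^{\beta\lceil l/k^*\rceil}$.

Take $\eta_{k^*+l}\le c(1\wedge\delta|v_l|^{-2})$ with $c$ small. Choose the first $k^*$ components so that group $i$ has total weight within $\delta$ of $\eta_i^*$ and weighted mean within $\delta$ of $\theta_i^*$. These last choices have volume $\asymp\delta^{p_*}$. All components lie in $U$, and $\rho\lesssim\delta$.

The integrand of $I_t$ changes by a bounded factor when $r$ does. So the restrictions on $|v_l|$ lose only a constant factor, and the prior mass is $\gtrsim v(\delta)$. ∎

### Part (iii)

Put $R=n^{1/\omega}$, $\delta=R^{-1/\alpha}$ and $\epsilon=R^{-1/\gamma}$, so that $n\delta^2\epsilon^{2\kappa}=R$. We have $\log Z_{k^*}=O_P(\log n)$. This follows from $EZ_{k^*}=1$ and from Lemma 2(b) applied to a ball of radius $n^{-1/2}$.

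If $H\le R$, then every weight is $\gtrsim\delta$ and $\mathrm{sep}\gtrsim\epsilon$. Two components share a nearest true parameter, so one of them has $s(\theta_j)\gtrsim\epsilon$. Condition B2 then gives $n\Delta^2\gtrsim R$. Thus $H+n\Delta^2\gtrsim R$ on all of $\Theta_k$, and Lemma 2(a) yields $Z_k=O_P(e^{-cR})$.

Now let $\kappa=2$, and fix a unit vector $v$. Place $m$ components of weight $\delta$ at $\theta_1^*+j\epsilon v$, for $j=1,\dots,m$. Reduce the weight of the first true component by $m\delta$, and move it by $O(\delta\epsilon)$ so that $M_{11}=0$. Leave the other true components unchanged.

On the ball of radius $1/n$ around this parameter, $H\lesssim R$ and $\rho\lesssim\delta\epsilon^2$. So $\chi\lesssim R/n$ there. The ball has prior mass at least $e^{-CR}n^{-C}$, and Lemma 2(b) gives the lower bound. ∎

## S3. Auxiliary lemmas for Normal mixtures

For $Q(t)=a't+t'bt/2$ with $b$ symmetric, put $[Q]=|a|+|b|^{1/2}$. For a power series $G$, let $\|G\|_l$ be the largest absolute value of its coefficients of degree at most $l$. We use two known facts.

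**(F1)** The functions $e^Q$, for distinct polynomials $Q$ with $Q(0)=0$, are linearly independent over the polynomials.

**(F2)** A nontrivial linear combination of $r$ univariate Normal densities with distinct variances has at most $2(r-1)$ real zeros (Kalai et al., 2010). By perturbing the variances, every linear combination of $r$ such densities, with or without ties, has at most $2(r-1)$ sign changes.

The passage from sign changes to moments below is that of Kalai et al. (2010); see also arXiv:2612.46005. Removing components by differential operators follows Liu and Moitra (2021).

**Lemma 3.** *Let $G=\sum_{j=1}^N\eta_je^{Q_j}-c_0$, with $\eta_j\ge0$, $c_0\in\mathbb R$ and $[Q_j]\le1$. Then $\sum_j\eta_j[Q_j]^{2N}\lesssim\|G\|_{2N}$, with a constant depending only on $N$ and $p$.*

**Proof.** There are finitely many unit vectors $v$ such that $[Q]\asymp\max_v[Q(\,\cdot\,v)]$ for all $Q$. Restricting to these lines reduces the claim to $p=1$.

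We first show that $[Q_1]=1$ implies $\eta_1\lesssim\|G\|_{2N}$. The function $e^{t^2}G(t)$ is the Laplace transform of $\phi=\sum_j\eta_j\phi_j-c_0\phi_0$. Here $\phi_j$ is the $\mathrm N(a_j,2+b_j)$ density and $\phi_0$ is the $\mathrm N(0,2)$ density. By (F2) there is a polynomial $P$ of degree at most $2N$ with $\|P\|_{2N}=1$ and $P\phi\ge0$. Hence

$$\int|P\phi|=\int P\phi\lesssim\|G\|_{2N}.$$

Suppose that $\|G\|_{2N}/\eta_1\to0$ along a sequence. Pass to a subsequence on which $P$ and all the $\phi_j$ converge. Let $J$ index the densities whose limit $\phi_j^\infty$ differs from $\phi_0$, so that $1\in J$. Rescale $G$ so that $\sum_{j\in J}\eta_j=1$, and assume that these weights converge. Then $\|G\|_{2N}\to0$. So $\phi\to0$ in $L^1(I)$ for any compact interval $I$ on which the limit of $P$ has no zero.

List the densities outside $J$, including $\phi_0$, as $\phi_{j_1},\dots,\phi_{j_r}$. Put

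$$\mathcal D_l=\partial-\phi_{j_l}'/\phi_{j_l},\qquad\mathcal L=\mathcal D_r^{2^{r-1}}\cdots\mathcal D_2^{2}\,\mathcal D_1.$$

Applied to a polynomial multiple of a Normal density, each $\mathcal D_l$ raises the degree of the polynomial by at most one. On multiples of $\phi_{j_l}$ it differentiates the polynomial. So $\mathcal L$ annihilates every $\phi_{j_l}$.

The coefficients of $\mathcal L$ are polynomials that converge to those of $(\partial-\phi_0'/\phi_0)^{2^r-1}$. Take the limit of $\mathcal L\phi$ in the sense of distributions on the interior of $I$. It follows that $\sum_{j\in J}\eta_j^\infty\phi_j^\infty/\phi_0$ is a polynomial. The weights are nonnegative and sum to one, so this contradicts (F1).

We finish by induction on $N$. Let $\epsilon=[Q_1]=\max_j[Q_j]$, which we may assume positive. Since $\|G(\cdot/\epsilon)\|_{2N}\le\epsilon^{-2N}\|G\|_{2N}$, it suffices to treat $\epsilon=1$. Then $\eta_1\lesssim\|G\|_{2N}$, which settles $N=1$. For $N>1$ we get $\|G-\eta_1e^{Q_1}\|_{2N-2}\lesssim\|G\|_{2N}$, and the induction hypothesis bounds the other terms. ∎

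Now consider the kernels of Proposition 1(c), and let $N=m+1$. Put $Q_\theta(t)=\mu't+t'\Sigma t/2$ and $Q_{ji}=Q_{\theta_j}-Q_{\theta_i^*}$. Define

$$G_i=\sum_{\theta_j\in U_i}\eta_je^{Q_{ji}}-\eta_i^*,\qquad\rho_G=\sum_i\|G_i\|_{2N}+\sum_{\theta_j\notin U}\eta_j.$$

**Lemma 4.** *If the balls are small enough, there is a bounded $\psi$ such that*

$$\Delta\gtrsim\rho_G\gtrsim\sum_j\eta_js(\theta_j)^{2N}\quad\text{on }\Theta_k.$$

*If every $\theta_j\in U$ and $\rho_G$ is small, then $\chi\lesssim\rho_G^2$.*

**Proof.** If some ball is empty, then $\rho_G\ge\min_i\eta_i^*$. Otherwise each ball holds at most $N$ components, and Lemma 3 applies. In both cases

$$\sum_i\sum_{\theta_j\in U_i}\eta_j[Q_{ji}]^{2N}\lesssim\rho_G.\tag{S3}$$

This proves the lower bound on $\rho_G$.

Let $\mathcal T$ truncate a power series at degree $2N$. Expand $f_\theta$ in $(\mu,\Sigma)$, and use the heat equation to turn derivatives in $\Sigma$ into derivatives in $y$. For $\theta_j\in U_i$ this gives

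$$\big|f_{\theta_j}-(\mathcal Te^{Q_{ji}})(-\nabla_y)f_{\theta_i^*}\big|\lesssim[Q_{ji}]^{2N+1}F_N,\qquad F_N=(1+|y|)^{4N+2}\sup_{\theta\in U}f_\theta.\tag{S4}$$

On a small ball $U_i$, the quadratic form $y'\Sigma^{-1}y$ is within a factor $1\pm0.1$ of $y'\Sigma_i^{*-1}y$. Therefore $\int F_N^2/\underline f<\infty$. If every $\theta_j\in U$, then (S3) and (S4) give $|f_\vartheta-f_*|\lesssim\rho_GF_N$, which proves the bound on $\chi$.

It remains to find $\psi$. Let $\psi_1,\psi_2,\dots$ be dense in $C_0(\mathbb R^p)$. If no initial segment works, there is a sequence of parameters with $\rho_G>0$ and $\int\psi_l(f_\vartheta-f_*)=o(\rho_G)$ for every $l$.

Along a subsequence, each component converges vaguely to a measure $\nu_j$. This is a possibly degenerate Normal law if the parameters converge, and zero if they diverge. Let $J_i=\{j:\theta_j\to\theta_i^*\}$, and let $J_0$ contain the other indices. Define $\tilde G_i$ and $\tilde\rho$ as above, with $J_i$ and $J_0$ in place of the indices in $U_i$ and $U^c$. Then $\rho_G\lesssim\tilde\rho$.

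The proof of (S3) shows that $\sum_{j\in J_i}\eta_j[Q_{ji}]^{2N+1}=o(\tilde\rho)$. By (S4), along a further subsequence, $(f_\vartheta-f_*)/\tilde\rho$ is bounded in $L^1$ and converges vaguely to

$$\sum_iP_i(-\nabla_y)f_{\theta_i^*}+\sum_{j\in J_0}u_j\nu_j,$$

where the $P_i$ are polynomials, $u_j\ge0$, and $\sum_i\|P_i\|_{2N}+\sum_ju_j=1$.

This limit annihilates every $\psi_l$, so it is zero. No $\nu_j$ with $j\in J_0$ is a true component. Taking Laplace transforms and using (F1) gives $P_i=0$ for all $i$. Both mixtures have total weight one, so $\sum_iP_i(0)+\sum_ju_j=0$. Thus every $u_j=0$, which contradicts the normalization. ∎

## S4. Proof of Proposition 1

*Part (a).* For both kernels $\Theta_0=\Theta$, and the integral in B1 is finite. Put $R(\theta)=\prod_i|\theta-\theta_i^*|^2$. Sums of affine multiples of the polynomials $\prod_{i'\ne i}|\theta-\theta_{i'}^*|^2$ interpolate arbitrary values and gradients at the true parameters.

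For the Binomial kernel, every polynomial in $\theta$ of degree at most $2k^*$ is the mean of a bounded function. Interpolation then gives the linear independence in B1. The function with mean $R$ gives B2.

For the Normal kernel, linear independence follows from (F1), and we may take the covariance to be the identity. As $P$ ranges over the polynomials, the means of $P(y)e^{-|y|^2/2}$ range over all polynomial multiples of $e^{-|\theta|^2/4}$. Choose a polynomial $P_0$ such that $1-P_0(\theta)e^{-|\theta|^2/4}$ and its gradient vanish at every $\theta_i^*$. This function is $O(s^2)$, and it is at least $1/2$ outside a compact set. For large $C$, therefore,

$$1+\{CR(\theta)-P_0(\theta)\}e^{-|\theta|^2/4}\gtrsim s(\theta)^2.$$

The left side is the mean of a bounded function and vanishes at each $\theta_i^*$. This proves B2.

*Part (b).* Repeat the subsequence argument of Lemma 4, with $\sum_j\eta_js(\theta_j)^2$ in place of $\rho_G$. Normalize by

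$$\tilde\rho=\sum_i\Big\{\Big|\sum_{J_i}\eta_j-\eta_i^*\Big|+\Big|\sum_{J_i}\eta_j(\theta_j-\theta_i^*)\Big|+\sum_{J_i}\eta_j|\theta_j-\theta_i^*|^2\Big\}+\sum_{J_0}\eta_j.$$

By dominated convergence, the second-order Taylor remainders are $o(\tilde\rho)$ in $L^1$. The last sum in braces is the trace of the matrix multiplying $\nabla^2f_{\theta_i^*}/2$. So $(f_\vartheta-f_*)/\tilde\rho$ has a subsequential limit that is a nontrivial combination of the functions assumed independent. This limit must vanish, which is a contradiction.

*Part (c).* Condition B1 follows from (F1) and $F\lesssim F_N$. Condition B2 is Lemma 4.

For B3, put $h(y)=\min_iy'\Sigma_i^{*-1}y$ and $t(\Sigma)=\min_{|v|=1}2v'\Sigma^{-1}v/h(v)$. Locally uniformly in $\theta$,

$$\log(f_\theta^2/f_*)(y)=-y'\Sigma^{-1}y+h(y)/2+O(1+|y|).$$

If $t(\Sigma)>1$, then $\theta\in\Theta_0$. If $t(\Sigma)<1$, take for $A$ unit balls moving to infinity along a minimizing direction. The set $\{t(\Sigma)=1\}$ is null because $t$ is homogeneous of degree $-1$. ∎

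## S5. Proof of Theorem 2

### Part (i)

For anchored $\boldsymbol\theta$ put $M=\prod_{j>k^*}(1+|\mu_j|+|\Sigma_j^{-1}|)$. Then $cI\preceq A^{-1}\preceq CMI$. Hence

$$\mathrm N(\mu_j;0,gA)\lesssim M^{p/2}e^{-c|\mu_j|^2},\qquad(\mu_i-\mu_j)'A^{-1}(\mu_i-\mu_j)\lesssim M^3(1\wedge|\mu_i-\mu_j|)^2.$$

Wishart laws have all moments. So for every $r$, the function

$$b(\theta)=C(1+|\mu|+|\Sigma^{-1}|)^re^{-c|\mu|^2}\,\mathrm{IW}(\Sigma)$$

is an envelope. Since $e^{-1/x}\lesssim1\wedge x^{\beta/2}$ for every $\beta$, the eMOM-IW prior is flat. Apply Theorem 1(i) and Proposition 1(c). ∎

### Part (ii)

For the MOM-IW prior and anchored $\boldsymbol\theta$, the same bounds give

$$\pi_k(\boldsymbol\theta)\le\prod_{i<j}(1\wedge|\mu_i-\mu_j|)^2\prod_{j>k^*}b(\theta_j).\tag{S5}$$

*Step 1: coordinates for a pair.* Consider two components with weights $\bar\eta(1-w)$ and $\bar\eta w$ and exponents $Q_1$ and $Q_2$. Put

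$$u=\mu_2-\mu_1,\qquad E=\Sigma_2-\Sigma_1+\tfrac13(1-2w)uu',$$

and write $\sigma=w(1-w)$, $x=u't$ and $e=t'Et$. The second, third and fourth Bernoulli cumulants are $\sigma$, $\sigma(1-2w)$ and $\sigma(1-6\sigma)$. Substituting $Q_2-Q_1$ into the Bernoulli cumulant generating function gives

$$\log\big[\bar\eta\{(1-w)e^{Q_1}+we^{Q_2}\}\big]=\log\bar\eta+\bar Q+\sigma K_3+\sigma K_4+O(|t|^5),\tag{S6}$$

where $\bar Q=(1-w)Q_1+wQ_2+\sigma x^2/2$ and

$$K_3=\frac{xe}2,\qquad K_4=\frac{e^2}8+\frac{(1-2w)ex^2}6-\frac{(1-\sigma)x^4}{36}.$$

For fixed $w$, the map $(Q_1,Q_2)\mapsto(\bar Q,u,E)$ has unit Jacobian.

*Step 2: a uniform volume bound.* We claim that, uniformly in $w$, in $0<\epsilon\le1$ and in polynomials $z_3,z_4$,

$$\int_{|u|,|E|\le1}\mathbf 1\{|K_3-z_3|\le\epsilon,\ |K_4-z_4|\le\epsilon\}\,|u|^2\,du\,dE\lesssim\epsilon^{q_c}.\tag{S7}$$

Let $p_2=p(p+1)/2$. For polynomials of bounded degree, the norm of a product is comparable to the product of the norms. So for fixed $u$, the first constraint confines $E$ to a set of diameter $O(\epsilon/|u|)$.

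Suppose that $p\ge3$. Then $p_2>p+2$ and $q_c=(p+2+p_2)/2$. The region $|u|\ge\epsilon^{1/2}$ contributes at most a constant times

$$\int_{\epsilon^{1/2}}^1r^{p+1}(\epsilon/r)^{p_2}\,dr\lesssim\epsilon^{q_c}.$$

If $|u|\le\epsilon^{1/2}$, the second constraint gives $|e^2/8-z_4|\lesssim\epsilon$. Any two admissible forms $e,e_0$ then satisfy $|e-e_0|\,|e+e_0|\lesssim\epsilon$. So $E$ lies in two balls of radius $O(\epsilon^{1/2})$, and this region also contributes $O(\epsilon^{q_c})$.

Suppose that $p\le2$. Then $p_2<p+2$ and $q_c=(p+2+3p_2)/4$. The region $|u|\le\epsilon^{1/4}$ contributes at most a constant times

$$\int_0^{\epsilon^{1/4}}r^{p+1}(\epsilon/r)^{p_2}\,dr\lesssim\epsilon^{q_c}.$$

On a shell $r\le|u|\le2r$ with $r\ge\epsilon^{1/4}$, we may assume $|u_1|\ge r/\sqrt p$. Consider the map from $(u_1,E_{11})$ to the coefficients of $t_1^3$ in $K_3$ and of $t_1^4$ in $K_4$. Its Jacobian is

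$$\frac12\Big\{\frac{E_{11}^2}4-\frac{(1-2w)E_{11}u_1^2}6+\frac{(1-\sigma)u_1^4}9\Big\}\ge\frac{u_1^4}{36}.$$

By Bézout's theorem, each value has at most eight preimages with $u_1\ne0$. The area formula confines $(u_1,E_{11})$ to a set of area $O(\epsilon^2r^{-4})$. The shell therefore contributes at most a constant times

$$r^2\cdot\epsilon^2r^{-4}\cdot r^{p-1}(\epsilon/r)^{p_2-1}=\epsilon^{p_2+1}r^{p-p_2-2}.$$

Summing over dyadic $r\ge\epsilon^{1/4}$ gives $O(\epsilon^{q_c})$. This proves (S7).

*Step 3: upper bound for every $k>k^*$.* Put

$$J(\delta)=\int_0^1w^{q-1}(1\wedge\delta/w)^{q_c}\,dw\asymp\delta^{\min(q,q_c)}\{\log(1/\delta)\}^{\mathbf 1\{q=q_c\}}.$$

Suppose that $\rho_G\le\delta$ with $\delta$ small. After relabelling, the parameter is anchored and $\eta_i\ge c$ for $i\le k^*$. Fix $(\eta_j,\theta_j)$ for $k^*<j<k$.

First let $\theta_k\in U_i$. Apply Step 1 to components $i$ and $k$, and fix $w$. Since $w\le1-c$, we have $\sigma\asymp w$. In each ball, consider the sum of the terms $\eta_je^{Q_{ji'}}$ that have not been fixed. Its coefficients up to degree 4 lie in a set of diameter $O(\delta)$. They are bounded, and the constant term is bounded below. The coefficients of its logarithm therefore also lie in a set of diameter $O(\delta)$.

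By (S6), the $k^*$ weights and parameters obtained by replacing the pair with $(\bar\eta,\bar Q)$ lie in a set of volume $O(\delta^{p_*})$. Here the sum of these weights is fixed. Also $(K_3,K_4)$ lies in a set of diameter $O(\delta/w)$. Apply (S5) and (S7), then integrate over $w$ and the fixed components. The prior mass is $O(\delta^{p_*}J(\delta))$.

If instead $\theta_k\notin U$, then $\eta_k\le\delta$. Fixing this component as well, the same argument gives prior mass $O(\delta^{p_*+q})$, which is $O(\delta^{p_*}J(\delta))$.

Lemma 4, Lemma 2(c) and (S2) now give $B_{k,k^*}=O_P(r_n)$.

*Step 4: lower bound for $k=k^*+1$.* Here $2N=4$. Put a pair in $U_1$. Require the parameter obtained by replacing the pair with $(\bar\eta,\bar Q)$ to be within $\delta$ of the truth. For $w\le1/2$, let $\epsilon=c\wedge\delta/w$ with $c$ small, and take

$$|u|\le\epsilon^{1/4},\ |E|\le\epsilon^{3/4}\quad(p\le2),\qquad|u|,|E|\le\epsilon^{1/2}\quad(p\ge3).$$

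Then all components lie in $U$ and $|K_3|+|K_4|\lesssim\epsilon$. By (S6), $\rho_G\lesssim\delta$, so $\chi\lesssim\delta^2$ by Lemma 4. Since the true means are distinct, the prior density is $\gtrsim w^{q-1}|u|^2$. The set thus has prior mass $\gtrsim\delta^{p_*}J(\delta)$. Lemma 2(c) gives $B_{k^*+1,k^*}\asymp_Pr_n$.

Underfitted models are exponentially negligible by Section S1. Summing the finitely many posterior odds proves the statement about $P(\mathcal M_{k^*}\mid\mathbf y)$. ∎

### Part (iii)

Take $\kappa=2m+2$, and define $R,\delta,\epsilon$ as in the proof of Theorem 1(iii). That theorem and Proposition 1(c) give the upper bound on $B_{k,k^*}$. For the lower bound we split one true component into $m+1$ components without changing its first $2m+1$ moments.

Let $Z\sim\mathrm N(0,1)$. The Gauss–Hermite rule for $Z$ has nodes $x_1,\dots,x_{m+2}$ and positive weights $w_j$, and it is exact up to degree $2m+3$. Label the nodes so that $x_{m+1}$ and $x_{m+2}$ are adjacent and include 0 if 0 is a node. Put

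$$P(x)=(x-x_{m+1})(x-x_{m+2}),\qquad u_j^0=w_jP(x_j)>0\quad(j\le m),$$

$$\Lambda^0(t)=E\{P(Z)e^{Zt-t^2/2}\}=EP(Z+t).$$

For a polynomial $\Lambda$ of degree at most 2, let $\Phi_\delta(u,a,\Lambda)$ be the vector of coefficients of degrees $0,\dots,2m+1$ of

$$\sum_{j=1}^mu_je^{a_jt-t^2/2}+\frac{e^{-\delta\Lambda(t)}-1}\delta.$$

This map extends smoothly to $\delta=0$. The coefficient of $t^l$ in $e^{xt-t^2/2}$ is a polynomial of exact degree $l$ in $x$. Exactness of the rule shows that $\Phi_0$ vanishes at $u=u^0$, $a_j=x_j$, $\Lambda=\Lambda^0$.

The derivative of $\Phi_0$ at this point is onto. Otherwise some nonzero linear functional annihilates its range. Applying that functional to the coefficients of $e^{xt-t^2/2}$ gives a nonzero polynomial $h(x)$ of degree at most $2m+1$. Variations in $u$ and $a$ give $h(x_j)=h'(x_j)=0$ for $j\le m$. Variations in $\Lambda$ give $E\{\tilde P(Z)h(Z)\}=0$ for every $\tilde P$ of degree at most 2. By exactness, $h$ also vanishes at $x_{m+1}$ and $x_{m+2}$. It then has $2m+2$ zeros counted with multiplicity, which is impossible.

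By the implicit function theorem, for small $\delta$ there are $(u,a,\Lambda)$, converging to the above point as $\delta\to0$, such that

$$e^{-\delta\Lambda(t)}+\delta\sum_{j=1}^mu_je^{a_jt-t^2/2}=1+O(\delta\,t^{2m+2}).$$

Substitute $\epsilon t_1$ for $t$ and multiply by $\eta_1^*e^{Q_{\theta_1^*}}$. The left side becomes the Laplace transform of $m+1$ Normal components in $U_1$ with total weight $\eta_1^*$. Their weights are $\gtrsim\delta$. Their means are $\gtrsim\epsilon$ apart, because the limits of the $a_j$ are distinct and nonzero.

Keep the other true components unchanged. At the resulting parameter, $H\lesssim R$ and $\rho_G\lesssim\delta\epsilon^{2m+2}=\sqrt{R/n}$. Both bounds persist on the ball of radius $1/n$ around it, which has prior mass at least $e^{-CR}n^{-C}$. Lemma 4 gives $\chi\lesssim R/n$ on this ball. Lemma 2(b) then yields $\log B_{k,k^*}\ge-CR$ with probability tending to one. ∎
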